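\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\soph}{\mathrm{soph}}
\newcommand{\hGL}{h^{\GL}}
\newcommand{\haff}{h^{\mathrm{aff}}}
\newcommand{\hstr}{h^{\mathrm{str}}}
\newcommand{\eps}{\varepsilon}

\title{Inside the Symmetry Gap:\\[4pt]
\large Shapes and Plateaus of Structure Functions under Linear Symmetry}
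\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Restricting the models of a string $x$ to orbits of subgroups of $\GL(n,2)$ raises its structure function $h_x$ to a function $\hGL_x$. Banerjee proved that the gap between the two can be empty and can be maximal. We show that it can be prescribed: any two simple admissible curves, one above the other and with a common endpoint, are $h_x$ and $\hGL_x$ for one normal string, with logarithmic precision. The structure function of cheap orbit partitions can be prescribed at the same time. We then show that $\hGL_x$ need not be admissible. An explicit orbit of $\SL(2,2^k)$ meets every orbit of at most a quarter of its size in an exponentially small fraction of its points. Hence $\hGL_x$ can stay constant on an interval of length $\Omega(n)$, and even all the way to $C(x)$. The same orbit gives a gap of linear size for strings that can be sampled in polynomial time. These results answer both questions posed by Banerjee.
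\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Orbits as models}

Algorithmic statistics explains a string $x\in\{0,1\}^n$ by a simple finite set containing it. The structure function $h_x(\alpha)$ is the least log-size of such a set of complexity at most $\alpha$~\cite{VV04,VS17}. Banerjee~\cite{B26} asked how much is lost when the set must be an orbit of a subgroup of $\GL(n,2)$. This restriction defines a second function $\hGL_x$. Requiring also that the whole orbit partition have complexity at most $\eps$ defines a third, $\hGL_{x,\eps}$, whose models are strong in the sense of Vereshchagin~\cite{V15}. For $\alpha\le C(x)$ and $\eps$ at least logarithmic, up to $O(\log n)$,
\begin{equation}\label{eq:band}
C(x)-\alpha\ \le\ h_x(\alpha)\ \le\ \hGL_x(\alpha)\ \le\ \hGL_{x,\eps}(\alpha)\ \le\ n-\alpha .
\end{equation}
The region between the two outer lines is the \emph{band}.

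\subsection{The extremes of the band}

The maximal gap theorem~\cite[Theorem~8.2]{B26} gives, for $c\log n\le\kappa\le n$, normal strings of complexity about $\kappa$ with $h_x(\alpha)\approx\kappa-\alpha$ and $\hGL_x(\alpha)\approx n-\alpha$ for $\alpha<\kappa$. They are typical elements of a set found by exhaustive search.

At the other extreme, $h_x$ and $\hGL_x$ can both be close to a given admissible curve $P$, with error $C(P)+O(\sqrt{n\log n})$~\cite[Corollary~8.1]{B26}. This comes from the theorem of Vereshchagin and Vit\'anyi on restricted model classes~\cite{VV10}, which Milovanov~\cite{M16} had used to obtain normal strings of every shape with the same error. In these results the restricted and unrestricted functions coincide. We know of no earlier theorem that prescribes them independently.

Two problems are left open in~\cite{B26}. Question~7.2 asks whether every orbit can be covered economically by smaller orbits and, if not, whether $\hGL_x$ can have a plateau. Question~7.3 asks whether a string can have a good orbit model and a good strong model without having a good model in any cheap orbit partition.

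\subsection{The question and the results}

We ask \emph{which curves can appear together in}~\eqref{eq:band}.

\begin{enumerate}[label=(\arabic*)]
\item \emph{Every admissible gap} (Sections~\ref{sec:trees}--\ref{sec:interior}). Simple admissible curves $P\le Q\le R$ with a common endpoint are realised by a single normal string as $h_x$, $\hGL_x$ and $\hGL_{x,\eps}$, provided that $Q$ and $R$ agree below $\eps$ (Theorem~\ref{thm:shapes}). The error is $O(\log n)$ for the first two curves and $\eps+O(\log n)$ for the third. Both extremes above are special cases, and Question~7.3 has a positive answer.
\item \emph{An orbit that cannot be halved} (Section~\ref{sec:orbit}). There is an explicit orbit $Z$ such that covering it by orbits of size at most $|Z|/4$, of arbitrary linear groups, takes $2^{\Omega(n)}$ orbits (Theorem~\ref{thm:small}).
\item \emph{Plateaus} (Section~\ref{sec:plateau}). There are stochastic normal strings of complexity $\Omega(n)$ for which $\hGL_x$ varies by at most three bits between $O(\log n)$ and $C(x)-O(\log n)$ (Theorem~\ref{thm:plateau}). Together with (2) this settles Question~7.2.
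\item \emph{An explicit gap} (Section~\ref{sec:plateau}). A polynomial-time sampler outputs, with high probability, strings with $\soph(x)=O(\log n)$ and $\soph^{\GL}(x)=\Omega(n)$ (Corollary~\ref{cor:explicit}). This gap has the largest possible order, but it does not fill the band.
\end{enumerate}

\subsection{From random sets to rigid orbits}

For (1) we keep Banerjee's idea of a union bound over all orbits, and replace the random set by a random tree of affine subspaces. A leaf is then chosen by a version of the replacement strategy of~\cite{VV04,VV10}. Since the children of a node partition it exactly, this version loses only $O(\log n)$ bits in total.

A union bound does not give (2), where the set that must avoid orbits is itself an orbit. We show instead that a linear map sending a noticeable part of $Z$ into $Z$ acts on most of that part as a symmetry of $Z$. The mixing inequality of Gowers~\cite{Gow08} and Babai, Nikolov and Pyber~\cite{BNP08} then shows that any orbit containing a noticeable part of $Z$ is large. We have not optimised the constants.

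\section{Preliminaries}

\subsection{Structure functions and shapes}

We use the definitions of~\cite{B26}. Strings are vectors of $\F_2^n$, $C$ is plain complexity, and logarithms are binary. Throughout, $c$ is a large absolute constant and $n$ is sufficiently large. A \emph{symmetric partition} is the orbit partition of a subgroup of $\GL(n,2)$, and a \emph{cell} is an orbit of such a subgroup. With $p$ ranging over symmetric partitions and $\min\emptyset=\infty$, put
\begin{align*}
h_x(\alpha)&=\min\{\log|A| : x\in A\subseteq\F_2^n,\ C(A)\le\alpha\},\\
\hGL_x(\alpha)&=\min\{\log|B| : x\in B\in p,\ C(p,B)\le\alpha\}.
\end{align*}
Adding the condition $C(p)\le\eps$ to the second line gives $\hGL_{x,\eps}$. In the first line, requiring $A$ to be an affine subspace gives $\haff_x$, and requiring that a total program of length at most $\eps$ map $x$ to $A$ gives $\hstr_{x,\eps}$.

The sophistication $\soph(x)$ is the least $\alpha$ with $h_x(\alpha)+\alpha\le C(x)+c\log n$, and $\soph^{\GL}(x)$ is defined in the same way from $\hGL_x$. A string is \emph{stochastic} if $\soph(x)=O(\log n)$. It is \emph{$(\eps,\delta)$-normal} if $\hstr_{x,\eps}(\alpha+\delta)\le h_x(\alpha)+\delta$ for all $\alpha$, and \emph{normal} if this holds with $\eps,\delta=O(\log n)$.

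\begin{definition}
An \emph{admissible shape of length $\kappa\ge1$} is a sequence of integers $n\ge P(0)>P(1)>\dots>P(\kappa)=0$, extended by zero. A function $f$ \emph{follows $P$ with shift $d$} if $P(\alpha+d)\le f(\alpha)$ and $f(\alpha+d)\le P(\alpha)$ for all integers $\alpha\ge0$.
\end{definition}

Strict decrease expresses the \emph{halving law}: one more bit of complexity halves the model. We use it in the form $P(j)-P(i)\le i-j$ for $i\le j\le\kappa$.

\subsection{Cells}

\begin{lemma}[cf.~\cite{B26}]\label{lem:cells}
\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item There are at most $2^{n^4}$ symmetric partitions, and at most $2^{n^4+n}$ pairs $(p,B)$ with $B\in p$.
\item For a subspace $W$, the partition $p_W$ into cosets of $W$, with $\{0\}$ split off, is symmetric. Hence $\hGL_x(\alpha+O(1))\le\haff_x(\alpha)$ for $x\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
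(i) A subgroup has order less than $2^{n^2}$, so it is generated by $n^2$ matrices. (ii) Take the group of maps that preserve $W$ and act trivially on $\F_2^n/W$. It induces $\GL(W)$ on $W$. It also contains $x\mapsto x+f(x)w$ for every $w\in W$ and every functional $f$ vanishing on $W$, so it is transitive on each other coset.
\end{proof}

\subsection{Mixing}

Let $G$ be a finite group whose non-trivial irreducible complex representations have degree at least $D$. Normalise convolution and norms by the uniform probability measure. Then $\|f_1*f_2\|_2\le D^{-1/2}\|f_1\|_2\|f_2\|_2$ whenever $f_1$ has mean zero~\cite{Gow08,BNP08}; see~\cite[\S1]{Tao13} for this form. For $G=\SL(2,q)$ with $q$ even one can take $D=q-1$~\cite[\S38]{Dor71}.

\begin{lemma}\label{lem:mix}
Let $q$ be even and let $A,A'\subseteq G=\SL(2,q)$ both have density $\mu>0$. At most $|G|/(\mu^2(q-1))$ elements $g\in G$ satisfy $|gA\cap A'|>2\mu^2|G|$.
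\end{lemma}

\begin{proof}
For $f_1=1_{A'}-\mu$ and $f_2=1_{A^{-1}}$ we have $(f_1*f_2)(g)=|gA\cap A'|/|G|-\mu^2$. Its mean square is at most $\mu^2/(q-1)$. Apply Chebyshev's inequality.
\end{proof}

\section{Trees of models}\label{sec:trees}

\subsection{Thin sets}

Fix an admissible shape $P$ of length $\kappa$. The \emph{tree of $P$} has levels $0,\dots,\kappa$. Its nodes of level $i$ are the binary words of length $P(0)-P(i)$, and the nodes \emph{below} $w$ are its extensions, including $w$ itself. There are at most $2^{n+1}$ nodes, and $2^{P(i)}$ leaves lie below each node of level $i$. For a set $T$ of leaves, let $\lambda_w(T)$ be the fraction of the leaves below $w$ that belong to $T$.

\begin{definition}
A set $T$ of leaves is \emph{$\beta$-thin} if $\lambda_w(T)\le2^i\beta$ for every $i$ and every node $w$ of level $i$.
\end{definition}

We shall obtain thin sets from the following estimate.

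\begin{lemma}[Concentration]\label{lem:conc}
Let $m\le\kappa$ and let $\cF_0\subseteq\dots\subseteq\cF_m$ be a filtration. Attach to each node $z$ of level $l\le m$ an $\cF_l$-measurable variable $\xi_z\ge0$. Suppose that, given $\cF_l$ with $l<m$, the variables of level $l+1$ are independent, and each has mean at most the value at its parent. Fix a node $w$ of level $i\le m$ and a number $b>0$ such that always
\begin{equation}\label{eq:incr}
2^{P(l)-P(i)}\xi_z\le b\qquad\text{for every $z$ of level $l\le m$ below $w$.}
\end{equation}
Then, except with probability $2^{-n^5}$, the average of $\xi_z$ over the nodes of level $m$ below $w$ is at most $n^6b$. If $\xi_z\le2^l\beta$ on every level $l$, then \eqref{eq:incr} holds with $b=2^i\beta$.
\end{lemma}

\begin{proof}
Let $M_l=\sum_z2^{P(l)-P(i)}\xi_z/b$, summed over the nodes of level $l$ below $w$. All terms lie in $[0,1]$, $M_i\le1$, and $\E[M_{l+1}\mid\cF_l]\le M_l$. A variable $X\in[0,1]$ satisfies $\E\exp(tX)\le\exp((\exp(t)-1)\E X)$ by convexity, and $\exp(\frac1{l+2})-1\le\frac1{l+1}$. Hence
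\[
\E\Big[\exp\frac{M_{l+1}}{l+2}\ \Big|\ \cF_l\Big]\le\exp\frac{M_l}{l+1}.
\]
So $\E\exp(M_m/(m+1))\le\exp(1)$, and $\Pr[M_m>n^6]\le\exp(1-n^6/(n+1))\le2^{-n^5}$. The average in question is $bM_m$. The last assertion follows from $P(l)-P(i)\le i-l$.
\end{proof}

\subsection{Choosing a leaf}

\begin{proposition}[Selection]\label{prop:select}
Let $F$ map the leaves to $\F_2^n$, with fibres of size at most $n^6$. Let $\pi$ be a program that prints $n$, $P$ and $F$ and then, without necessarily halting, enumerates finitely many sets $T_s$ of leaves. Suppose that $T_s$ is $\beta_s$-thin and $\sum_s\beta_s\le1/4$. Then there is a leaf $y$ outside all the $T_s$ such that, for $x=F(y)$ and some $d=|\pi|+O(\log n)$:
\begin{enumerate}[label=(\roman*),nosep]
\item the ancestor $w_i$ of $y$ of level $i$ has $C(w_i)\le i+d$;
\item $|C(x)-\kappa|\le d$, and $h_x$ and all $\hstr_{x,\eps}$ with $\eps\ge d$ follow $P$ with shift $d$.
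\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Excluding good models.} For each $j\le\kappa$, add to the enumeration the sets $F^{-1}(A)$ with $|A|\le2^{P(j)}$ and $C(A)\le j-8\log n$. Each is $n^62^{-j}$-thin: on a level $i\le j$ its fraction is at most $n^62^{P(j)-P(i)}$, and for $i>j$ the condition is trivial. The new sets add at most $2(n+1)/n^2$ to $\sum\beta_s$, so now $\sum\beta_s\le1/2$.

\emph{The strategy.} Let $T$ be the union of the sets enumerated so far, and put $\tau_i=\frac12+\frac i{4\kappa}$. We maintain a path $w_0,\dots,w_\kappa$ from the root to a leaf with $\lambda_{w_i}(T)\le\tau_i$ for all $i$, starting with the leftmost path. The inequality at the root never fails. If a new set breaks some inequality, let $i\ge1$ be the least level at which it does, and call this a \emph{failure at $i$}. For $l=i,\dots,\kappa$ in turn, install as $w_l$ the first child of $w_{l-1}$ that minimises the fraction of $T$. By averaging, all these nodes have fraction at most $\tau_{i-1}$, so the inequalities are restored.

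\emph{Counting changes.} A node of level $l\ge1$ has fraction at most $\tau_{l-1}$ when it is installed. So it gains more than $1/(4\kappa)$ before it causes a failure at $l$. The set $T_s$ adds at most $2^l\beta_s$ to the node that is current when $T_s$ appears. Hence there are at most $2\kappa2^l$ failures at $l$, and at most $4\kappa2^i$ installations on level $i$. The final node $w_i$ is determined by $\pi$, $i$ and the serial number of its installation, which gives (i). The final leaf $y$ has $\lambda_y(T)\le3/4$, so $y\notin T$.

\emph{The structure functions.} The added sets give $h_x(\alpha)\ge P(\alpha+\lceil8\log n\rceil)$ and, taking $j=\kappa$, also $C(x)\ge\kappa-O(\log n)$. Let $A_i$ be the image under $F$ of the leaves below $w_i$. It contains $x$ and has size at most $2^{P(i)}$. It is computable from the description of $w_i$ just given, so $C(A_i)\le i+d$; likewise $C(x)\le\kappa+d$. Finally, $A_i$ is computed from $x$ by a program that contains $\pi$, $i$ and the index of $y$ in $F^{-1}(x)$. This program runs $\pi$ only until $F$ is printed, and returns a default value on inputs with too few preimages. It is total and has length at most $d$.
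\end{proof}

\section{The interior of the band}\label{sec:interior}

The three functions in~\eqref{eq:band} are ordered, and all reach zero near $C(x)$. The last two agree for $\alpha\le\eps-O(1)$, because $C(p)\le C(p,B)+O(1)$. For simple admissible shapes there are no further constraints.

\subsection{Prescribed gap: every admissible triple occurs}

\begin{theorem}[Prescribed gap]\label{thm:shapes}
Let $P\le Q\le R$ be admissible shapes of length $\kappa$, and let $0\le a\le n$ be an integer such that $Q(i)=R(i)$ for $i<a$. Put $\delta=C(P,Q,R)+\lceil c\log n\rceil$. There is a nonzero $x\in\F_2^n$ with $C(x)=\kappa\pm O(\delta)$ such that:
\begin{enumerate}[label=(\alph*),nosep]
\item $h_x$ and $\hstr_{x,\delta}$ follow $P$ with shift $O(\delta)$, so $x$ is $(\delta,O(\delta))$-normal;
\item $\hGL_x$ and $\haff_x$ follow $Q$ with shift $O(\delta)$;
\item for every integer $\eps$ with $\delta\le\eps\le a$, $\hGL_{x,\eps}$ follows $R$ with shift $\eps+O(\delta)$.
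\end{enumerate}
\end{theorem}

\begin{proof}
If $\kappa\le2\delta$, the first basis vector $e_1$ will do, since all the functions vanish for it from $\alpha=\delta$ on. So assume $\kappa>2\delta$, and put $m=\min(a+\delta,\kappa)$.

\emph{Two flags.} Let $D_l=\langle e_1,\dots,e_{R(l)}\rangle$. Put $I_\kappa=\emptyset$ and, going downwards in $l$, take the first set $I_l$ with
\[
I_{l+1}\cup\{R(l)\}\subseteq I_l\subseteq\{1,\dots,R(l)\},\qquad|I_l|=Q(l).
\]
It exists because $Q(l+1)<Q(l)\le R(l)$. Let $U_l=D_l$ for $l<m$ and $U_l=\langle e_t:t\in I_l\rangle$ for $l\ge m$. The $U_l$ decrease from $D_0$ to $\{0\}$, with $U_l\subseteq D_l$ and $\dim U_l\ge Q(l)$. Let $\cG$ be the group of affine bijections of $D_0$ whose linear part preserves every $D_l$, and let $\cG_l$ be the setwise stabiliser of $U_l$ in $\cG$. It contains the translations by $U_l$, so it is transitive on $U_l$.

\emph{A random tree of subspaces.} Work in the tree of $P$. For every $l<\kappa$ and every node $z$ of level $l+1$, choose $s_z\in\cG_l$ uniformly and independently. Put $g_{\mathrm{root}}=1$, and $g_z=g_ws_z$ if $w$ is the parent of $z$. To a node $w$ of level $l$ attach the affine subspace $S_w=g_wU_l$, which lies in a coset of $D_l$. These subspaces decrease along every path, and at a leaf $S_y$ is a single point $F(y)$.

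Let $\cF_l$ be generated by the choices on levels at most $l$, and put $\nu_w(A)=|A\cap S_w|/|S_w|$. If $z$ is a child of a node $w$ of level $l$, then $s_z$ sends each point of $U_l$ to a uniform point of $U_l$. Therefore
\begin{equation}\label{eq:mart}
\E[\nu_z(A)\mid\cF_l]=\nu_w(A),
\end{equation}
and, given $\cF_l$, the point $F(y)$ is uniform in $S_w$ for every leaf $y$ below $w$.

Let $p$ be a symmetric partition and $0\le\eps\le a$ an integer. Call a leaf $y$ \emph{heavy} if there are $m\le i\le j\le\kappa$ such that the cell $B\in p$ containing $F(y)$ and the ancestor $w$ of $y$ of level $i$ satisfy
\[
|B|\le2^{R(j)}\quad\text{and}\quad\lambda_w(F^{-1}(B))>2^{\eps+2\delta+i-j}.
\]
Let $H_{p,\eps}$ be the set of heavy leaves. Whether $y$ is heavy depends only on the values of $F$ below its ancestor of level $m$. We claim that with positive probability the following hold for all such $p$ and $\eps$, all $B\in p$ and all $j\le\kappa$:
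\begin{enumerate}[label=(F\arabic*),nosep]
\item the fibres of $F$ have size at most $n^6$;
\item if $|B|\le2^{Q(j)}$, then $F^{-1}(B)$ is $n^62^{-j}$-thin;
\item if $|B|\le2^{R(j)}$, then $F^{-1}(B)\setminus H_{p,\eps}$ is $n^62^{\eps+2\delta-j}$-thin;
\item $H_{p,\eps}$ is $n^62^{-\eps-\delta}$-thin.
\end{enumerate}
By Lemma~\ref{lem:cells}(i) these amount to $2^{n^4+O(n)}$ inequalities. So it is enough to show that each one either always holds or is an instance of Lemma~\ref{lem:conc}.

\emph{Proof of (F1) and (F2).} Apply the lemma to the whole tree with $\xi_z=\nu_z(A)$, using~\eqref{eq:mart}. For a singleton $A$ we have $\xi_z\le2^{-Q(l)}\le2^{-P(l)}$ on level $l$. So \eqref{eq:incr} holds at the root with $b=2^{-P(0)}$, which gives (F1). For $A=B$ with $|B|\le2^{Q(j)}$ we have $\xi_z\le\min(1,2^{Q(j)-Q(l)})\le2^{l-j}$, which gives (F2).

\emph{Proof of (F3).} Let $T=F^{-1}(B)\setminus H_{p,\eps}$ and $\beta=2^{\eps+2\delta-j}$. Every node $w$ of level $i\ge m$ has $\lambda_w(T)\le2^i\beta$. Indeed, this is trivial for $i>j$, and for $i\le j$ either $\lambda_w(F^{-1}(B))\le2^i\beta$ or all leaves of $F^{-1}(B)$ below $w$ are heavy.

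For the remaining nodes, apply the lemma to levels $0,\dots,m$, revealing all outstanding choices at step $m$. Put $\xi_z=\lambda_z(T)$ on level $m$ and $\xi_z=\nu_z(B)$ on levels $l<m$. On the latter $\dim S_z=R(l)$, so $\xi_z\le2^{l-j}\le2^l\beta$. Given $\cF_{m-1}$, the variables of level $m$ depend on disjoint sets of choices. Each has mean at most the value at its parent, since $T\subseteq F^{-1}(B)$.

\emph{Proof of (F4).} If $m=\kappa$ no leaf is heavy, so let $m=a+\delta<\kappa$. Condition on $\cF_{m-1}$. Consider leaves $y,y'$ whose last common ancestor has level $l$, where $m\le l<j\le\kappa$, and let $w^*$ be their ancestor of level $m-1$. Then
\[
F(y)=g_{w^*}s(u),\qquad F(y')=g_{w^*}s(u'),
\]
where $s$ is the product of the common factors $s_z$ on levels $m,\dots,l$, and $u,u'$ are uniform in $U_l$, independent of each other and of $s$. Since $U_{m-1}=D_{m-1}$, we have $\cG_{m-1}=\{g\in\cG:g(0)\in D_{m-1}\}$. This group contains all factors of $s$, and the first factor is uniform in it. So $s$ has a uniform linear part and an independent uniform translation part in $D_{m-1}$.

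It follows that $\Delta=F(y)+F(y')\in D_l$ is independent of $F(y)$. The linear parts act transitively on each layer $D_t\setminus D_{t+1}$, so $\Delta$ is uniform on a layer given that it lies there. Moreover, for $l\le t\le\kappa$,
\[
\Pr[\Delta\in D_t]=\Pr[u+u'\in D_t]\le2^{l-t},
\]
because $I_l$ contains $R(l),\dots,R(t-1)$, which all exceed $R(t)$. So every set $A$ of size at most $2^{R(j)}$ satisfies
\begin{equation}\label{eq:coll}
\Pr[\Delta\in A]\le2^{l-j}+\sum_{t=l}^{j-1}2^{l-t}\,2^{R(j)-R(t)+1}\le(2n+1)2^{l-j}.
\end{equation}
By independence, the same bound holds for the event that $F(y)$ and $F(y')$ lie in one cell of $p$ of size at most $2^{R(j)}$.

Now fix $y$ and $m\le i\le j\le\kappa$, and let $w$ and $B$ be as in the definition of heaviness. A uniform leaf $y'$ below $w$ shares the ancestor of $y$ of level $l\ge i$ with probability at most $2^{i-l}$. Hence
\[
\E\big[\lambda_w(F^{-1}(B))\,1_{|B|\le2^{R(j)}}\big]\le2^{i-j}+\sum_{l=i}^{j-1}2^{i-l}(2n+1)2^{l-j}\le3n^22^{i-j}.
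\]
By Markov's inequality and a sum over $(i,j)$, the leaf $y$ is heavy with conditional probability at most $3n^42^{-\eps-2\delta}\le\beta$, where now $\beta=2^{-\eps-\delta}$. Note that $2^m\beta\ge1$, so the thinness condition is trivial from level $m$ on. For the other levels apply the lemma as in (F3), with $\xi_z=\lambda_z(H_{p,\eps})$ on level $m$ and $\xi_z=\beta$ on levels $l<m$. This proves the claim.

\emph{The string.} Properties (F1)--(F4) are decidable. Fix the first family $(s_z)$ that has them; it is computable from $n,a,\delta,P,Q,R$. For all $j\le\kappa$ and $\eps\le a$ enumerate the sets
\[
\begin{array}{ll}
F^{-1}(B)&\text{with }|B|\le2^{Q(j)}\text{ and }C(p,B)\le j-\delta,\\[2pt]
F^{-1}(B)\setminus H_{p,\eps}&\text{with }|B|\le2^{R(j)}\text{ and }C(p,B)\le j-\eps-3\delta,\\[2pt]
H_{p,\eps}&\text{with }C(p)\le\eps .
\end{array}
\]
For fixed $j$ and $\eps$, the thinness parameters in each line sum to at most $2n^62^{-\delta}$. The total is at most $6(n+1)^2n^62^{-\delta}\le1/4$. Apply Proposition~\ref{prop:select}. The program has length $C(P,Q,R)+O(\log n)$, so $d\le\delta$ if $c$ is large. We obtain $x=F(y)$ satisfying (a), with $|C(x)-\kappa|\le\delta$. In particular $C(x)>\delta$, so $x\ne0$.

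Since $y$ avoids the sets of the first line, $\hGL_x(\alpha)\ge Q(\alpha+\delta)$. Since it avoids those of the other two, $\hGL_{x,\eps}(\alpha)\ge R(\alpha+\eps+3\delta)$ for $\eps\le a$.

For the upper bounds, let $w_i$ be the ancestor of $y$ of level $i=\min(\alpha+\delta,\kappa)$. The affine subspace $S_{w_i}$ contains $x$ and has complexity at most $\alpha+O(\delta)$. If $i\ge m$, its dimension is $Q(i)\le Q(\alpha)$. If $i<m$, then $\alpha<a$ and its dimension is $R(i)\le R(\alpha)=Q(\alpha)$. With Lemma~\ref{lem:cells}(ii) this proves (b). The partition $p_{D_i}$ has complexity $O(\log n)\le\delta$. Its cell containing $x$ is $(S_{w_i}+D_i)\setminus\{0\}$, which has size at most $2^{R(\alpha)}$ and costs at most $\alpha+O(\delta)$. This proves (c).
\end{proof}

Taking $P(i)=\kappa-i$ and $Q(i)=R(i)=n-i$ for $i<\kappa$ gives strings with the maximal gap. Taking $P=Q=R$ gives the zero gap, with error $O(\log n)$ in place of $O(\sqrt{n\log n})$ for simple shapes.

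\subsection{Cheap partitions: a second gap}

\begin{corollary}[Good cells only in expensive partitions]\label{cor:rigid}
Let $c'\log n\le a\le n/3$, where $c'$ is a large constant. There are a stochastic normal string $x$ and a level $\alpha=a+O(\log n)$ such that, for all integers $\eps$ with $c'\log n\le\eps\le a$,
\[
\hGL_x(\alpha)\le2a,\qquad\hstr_{x,\eps}(\alpha)\le2a,\qquad\hGL_{x,\eps}(\alpha)\ge n-2a-O(\log n).
\]
\end{corollary}

\begin{proof}
Take $\kappa=3a$, and $P(i)=\kappa-i$, $R(i)=n-i$ for $i<\kappa$. Let $Q$ equal $R$ below $a$ and $P$ from $a$ on. Then $\delta=O(\log n)$, and Theorem~\ref{thm:shapes} applies.
\end{proof}

This answers~\cite[Question~7.3]{B26}. The separation persists when the budget $\eps$ for the partition is linear in $n$.

\section{An orbit that cannot be halved}\label{sec:orbit}

\subsection{The orbit and its lines}

Let $k$ be odd and sufficiently large, with $12k\le n$. Put $q=2^k$ and $K=\F_q$. Since $k$ is odd, $q-1$ is prime to $3$ and $5$, so $s\mapsto s^3$ and $s\mapsto s^5$ are bijections of $K$. For linear forms $u,v\in K[X,Y]$, let $[u,v]$ be the determinant of their coefficients. Let $V$ be the space of pairs consisting of a binary form of degree $3$ and one of degree $7$. It has dimension $12$ over $K$, and we identify it with the first $12k$ coordinates of $\F_2^n$. Define
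\[
\phi(u,v)=\big((u+v)v^2,\ uv^6\big),\qquad Z=\{\phi(u,v):[u,v]=1\}.
\]

The second component already determines $(u,v)$. Indeed, if $uv^6=u'v'^6$, unique factorisation gives $v'=sv$ and $u'=s^{-6}u$; then $1=[u',v']=s^{-5}$ and $s=1$. The group $G=\SL(2,q)$ acts on $V$ by substitution, and trivially on the other coordinates. It acts regularly on $Z$. So $Z$ is a cell of size $N=q^3-q$, in a symmetric partition $p$ with $C(p,Z)=O(\log n)$.

The set $Z$ is the disjoint union of the $q^2-1$ \emph{lines} $\ell_v=\{\phi(u,v):[u,v]=1\}$, $v\ne0$. Each is a coset of $Kd(v)$, where $d(v)=(v^3,v^7)$. If $v=\xi X+\eta Y$, the coordinates of $d(v)$ are the twelve monomials of degree $3$ and $7$ in $\xi,\eta$, because all $\binom3i$ and $\binom7i$ are odd. A nonzero polynomial of degree $t$ has at most $tq$ zeros in $K^2$. Hence
\begin{equation}\label{eq:hyper}
\text{a $K$-hyperplane of $V$ contains $d(v)$ for at most $7q$ forms $v$.}
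\end{equation}
Automorphisms $\theta$ of $K$ act on coefficients and, like the elements of $G$, permute the lines. Let $\Gamma$ be the group of maps $g\theta$ of $V$ with $g\in G$.

The first lemma shows that the lines can be recognised from addition alone. Its last step is the almost perfect nonlinearity of the Gold function $s^5$; see~\cite{Nyb94}.

\begin{lemma}[Parallelograms]\label{lem:para}
Four distinct points of $Z$ with sum zero lie on one line $\ell_v$.
\end{lemma}

\begin{proof}
Let the points be $x_i=\phi(u_i,v_i)$, so that $\sum u_iv_i^6=0$. We have
\[
v^6=\xi^6X^6+\xi^4\eta^2X^4Y^2+\xi^2\eta^4X^2Y^4+\eta^6Y^6 .
\]
By Vandermonde's determinant, the sixth powers of up to four pairwise non-proportional forms are independent over $K$. They have no relation with linear forms as coefficients either, since the parity of the exponents separates the multiples of $X$ from those of $Y$. So the terms $u_iv_i^6$ sum to zero within each class of proportional $v_i$. These terms are nonzero and distinct, so no class has one or two members. Thus all four $v_i$ are proportional.

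Write $v_i=s_iv$ and $u_i=s_i^{-1}u+t_iv$, where $[u,v]=1$. Expanding in the basis $u,v$, the coefficients of $uv^2$ and $uv^6$ give $\sum s_i=\sum s_i^5=0$. With $a=s_1+s_2$ and $b=s_1+s_3$ we get $0=\sum s_i^5=ab(a^3+b^3)$. So $a=0$, $b=0$ or $a=b$, and after renumbering $s_1=s_2$ and $s_3=s_4$. Then $x_1+x_2=x_3+x_4$ is a nonzero multiple of both $d(s_1v)$ and $d(s_3v)$. This forces $s_1^4=s_3^4$, so all $s_i$ are equal.
\end{proof}

\begin{lemma}[Affine symmetries]\label{lem:aff}
A $K$-affine bijection $\psi$ of $V$ that maps more than $14q$ of the lines $\ell_v$ onto lines $\ell_{v'}$ belongs to $G$.
\end{lemma}

\begin{proof}
Let $T$ be the set of these $v$; it contains two non-proportional forms. Let $\psi_0$ be the linear part of $\psi$.

\emph{Directions.} The coordinates $A_0,\dots,A_3,B_0,\dots,B_7$ of $\psi_0d(v)$ are linearly independent polynomials in $\xi,\eta$, of degree at most $7$ and without constant term. For $v\in T$ the vector $\psi_0d(v)$ is a multiple of $d(v')$, so
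\[
B_0A_{i+1}=B_1A_i\quad(i<3),\qquad B_0B_{i+1}=B_1B_i\quad(i<7).
\]
These equations have degree at most $14$, so they hold identically. Write $B_1/B_0=b/a$ with coprime polynomials $a,b$, which are not both constant. Then $A_i=ea^{3-i}b^i$ and $B_i=fa^{7-i}b^i$ for some polynomials $e,f$. Comparing degrees, $f$ is constant, $a$ and $b$ have degree at most $1$, and $\deg e\le4$. Since $B_0$ and $B_7$ vanish at the origin, $a$ and $b$ are independent linear forms.

Every element of $K$ is a square, so $v\mapsto aX+bY$ is a scalar multiple of an element of $G$. Compose $\psi$ with the inverse of that element and rescale $e$ and $f$. We may then assume $\psi_0d(v)=(e(v)v^3,fv^7)$, and must show $\psi=1$.

\emph{Points.} For $v\in T$ we now have $v'=sv$ with $s=s(v)\ne0$. The vectors $d(v)$ span $V$, so the second component of $\psi(A,B)$ is $fB+B^*$ for a fixed form $B^*$. If $\psi\phi(u,v)=\phi(u',sv)$, then $fuv^6+B^*=s^6u'v^6$. So $v^6$ divides $B^*$ for all $v\in T$, and $B^*=0$. Then $u'=fs^{-6}u$, and $[u',sv]=1$ gives $f=s^5$. Thus $s$ does not depend on $v$, and $u'=s^{-1}u$.

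Since $\psi_0d(v)$ is proportional to $d(sv)$, we get $e(v)=s$ on $T$, and hence identically. So $\psi(A,B)=(sA+A^*,s^5B)$ for a fixed $A^*$. The first components now give
\[
s(u+v)v^2+A^*=(s^{-1}u+sv)s^2v^2,\qquad\text{that is,}\qquad A^*=(s+s^3)v^3,
\]
for all $v\in T$. Hence $A^*=0$ and $s=1$.
\end{proof}

\subsection{Rigidity}

An element of $\GL(n,2)$ need not respect multiplication by $K$. We show that if it moves much of $Z$ into $Z$, then it does so up to a field automorphism and an error of small rank. The argument follows the classical proof of the fundamental theorem of projective geometry, carried out in the rank metric. A different approximate form of that theorem, for maps of point sets, appears in~\cite[\S2.3]{KLOS20}. We also borrow a standard pigeonhole argument from sum--product theory; cf.~\cite{BKT04}.

\begin{proposition}[Rigidity]\label{prop:rigid}
Let $r=\lfloor k/3000\rfloor$. For every $g\in\GL(n,2)$ there is $\gamma_g\in\Gamma$ with
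\[
|\{x\in Z:gx\in Z,\ gx\ne\gamma_gx\}|\le3\cdot2^{-r}N .
\]
\end{proposition}

\begin{proof}
Write $\|f\|$ for the $\F_2$-rank of an additive map, regard $g$ as a map on $V$, and identify a scalar with multiplication by it on $K$. Then distinct scalars are at distance $k$. Distances $\|f-f'\|$ are subadditive under sums and compositions, and are unchanged when two bijections are inverted.

\emph{Lines go to lines.} Split $\ell_v\cap g^{-1}Z$ into the \emph{pieces} $\ell_v\cap g^{-1}\ell_{v'}$; the non-empty ones are affine subspaces over $\F_2$. Consider unordered pairs of points taken from two different pieces. No two such pairs have the same sum, since the images of their four points would contradict Lemma~\ref{lem:para}. So there are fewer than $q$ such pairs. If the pieces have $M$ points in all and the largest has $M_1$, then $M(M-M_1)\le2q$. Hence at most $\sqrt{2q}$ points lie outside the largest piece.

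Fix a largest piece of each line, and from now on let $\ell_{v'}$ be its target. Call $v$ \emph{rich} if this piece has at least $2^{-r}q$ points. Apart from at most
\begin{equation}\label{eq:waste}
\sqrt2\,q^{5/2}+2^{-r}q^3
\end{equation}
points, $Z\cap g^{-1}Z$ consists of the largest pieces of rich lines. If at most $8q^{3/2}$ forms are rich, the proposition holds with $\gamma_g=1$. So assume that there are more. For each rich $v$, the direction of its largest piece yields an additive bijection $f_v$ of $K$ such that
\begin{equation}\label{eq:fv}
g(t\,d(v))=f_v(t)\,d(v')\quad\text{for all $t$ in an $\F_2$-subspace of codimension at most $r$.}
\end{equation}

\emph{Coordinates.} By~\eqref{eq:hyper} there are rich $v_1,\dots,v_{12}$ such that the $b_i=d(v_i)$ form a $K$-basis of $V$. Put $b_i'=d(v_i')$, $f_i=f_{v_i}$ and $g_1(\sum t_ib_i)=\sum f_i(t_i)b_i'$. Then $\|g-g_1\|\le12r$. So $g_1$ has rank greater than $11k$, and the $b_i'$ also form a basis. For rich $v$ write $d(v)=\sum c_ib_i$ and $d(v')=\sum c_i'b_i'$. By~\eqref{eq:fv}, the map $t\mapsto g_1(t\,d(v))-f_v(t)d(v')$ has rank at most $13r$. Its coordinates give
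\begin{equation}\label{eq:coord}
\|f_ic_i-c_i'f_v\|\le13r\qquad(1\le i\le12).
\end{equation}
Call a rich $v$ \emph{generic} if all $c_i\ne0$. Then all $c_i'\ne0$ by~\eqref{eq:coord}. By~\eqref{eq:hyper}, more than $8q^{3/2}-84q>7q^{3/2}$ forms are generic. Fix one, $v_0$, and rescale both bases so that all its coordinates $c_i,c_i'$ equal $1$. Adjust the $f_i$ so that $g_1$ is unchanged; then \eqref{eq:coord} remains valid. With $f=f_{v_0}$ it gives $\|f_i-f\|\le13r$.

\emph{A field automorphism.} For generic $v$ we now have $\|fc_i-c_i'f_v\|\le26r$. Put $\lambda=c_1/c_2$ and $\lambda'=c_1'/c_2'$. Eliminating $f_v$ between $i=1$ and $i=2$ gives $\|f\lambda f^{-1}-\lambda'\|\le52r$. By~\eqref{eq:hyper}, each value $\lambda$ comes from at most $7q$ forms. So the set $\Lambda$ of these values has more than $\sqrt q$ elements.

For $s\in K$, the map $(\lambda_1,\lambda_3)\mapsto\lambda_1+s\lambda_3$ is not injective on $\Lambda^2$. Hence $s=(\lambda_1+\lambda_2)/(\lambda_3+\lambda_4)$ with all $\lambda_i\in\Lambda$ and $\lambda_3\ne\lambda_4$. The conjugates by $f$ of the numerator and the denominator are within $104r$ of scalars, and the second scalar is nonzero because $104r<k$. So there is $\theta(s)\in K$ with
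\[
\|fsf^{-1}-\theta(s)\|\le208r .
\]
The scalars $\theta(s+t)$ and $\theta(s)+\theta(t)$ are at distance at most $624r<k$, so they are equal. The same holds for products, and $\theta(1)=1$. Thus $\theta$ is an automorphism of $K$.

\emph{A semilinear map.} For each $s$, the equation $f(st)=\theta(s)f(t)$ has at least $2^{-208r}q-1\ge2^{-209r}q$ nonzero solutions $t$. So some $t\ne0$ solves it for at least $2^{-209r}q$ values of $s$. With $\rho=f(t)/\theta(t)\ne0$, this says that $\|f-\rho\theta\|\le209r$. The $\theta$-semilinear bijection $\sigma(\sum t_ib_i)=\sum\rho\theta(t_i)b_i'$ therefore satisfies
\[
\|g-\sigma\|\le12r+12(13r+209r)=2676r .
\]

\emph{Removing the error.} Put $\gamma_g=\sigma$ if $\sigma\in\Gamma$, and $\gamma_g=1$ otherwise. Let $v$ be rich. Since $2677r<k$, some nonzero $t$ satisfies both \eqref{eq:fv} and $g(t\,d(v))=\sigma(t\,d(v))$. So $\sigma(Kd(v))=Kd(v')$. Let $x$ lie in the largest piece of $\ell_v$, and put $w=gx-\sigma x\in V$. The map $\sigma_w=\sigma+w$ sends $x$ into $\ell_{v'}$, and hence sends $\ell_v$ onto $\ell_{v'}$.

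If $\sigma_w\in\Gamma$, then $w=0$ and $gx=\gamma_gx$. Otherwise Lemma~\ref{lem:aff}, applied to $\sigma_w\theta^{-1}$, leaves at most $14q$ possible lines $\ell_v$ for this $w$. There are at most $2^{2676r}$ values of $w$. So at most $14q^22^{2676r}\le14q^{2.9}2^{-r}$ of these points $x$ have $gx\ne\gamma_gx$. Adding~\eqref{eq:waste} gives at most $3\cdot2^{-r}N$ for large $k$.
\end{proof}

\subsection{Small cells}

\begin{theorem}[No halving]\label{thm:small}
Every cell $B\subseteq\F_2^n$ with $|B|\le N/4$ satisfies $|B\cap Z|\le2^{2-k/6000}N$.
\end{theorem}

\begin{proof}
Let $Y=B\cap Z$ and $|Y|=\mu N$. Since $2^{1-r/2}\le2^{2-k/6000}$, it suffices to show that $\mu\ge2^{1-r/2}$ implies $|B|>N/4$. Put
\[
E=\{\gamma\in\Gamma:|\gamma Y\cap Y|>2\mu|Y|\}.
\]
Identify $Z$ with $G$ through the regular action, and apply Lemma~\ref{lem:mix} to $\theta Y$ and $Y$ for each of the $k$ automorphisms $\theta$. As $\mu^3\ge q^{-1/2000}$, for large $k$ we get
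\[
|E|\le\frac{kN}{\mu^2(q-1)}\le\frac{|Y|}4 .
\]

Let $B$ be an orbit of $U\le\GL(n,2)$. Choose $g\in U$ and $x\in Y$ uniformly and independently. Given $x$, the point $gx$ is uniform in $B$, so $\Pr[gx\in Y]=|Y|/|B|$. If $gx\in Y$, one of three events occurs.
\begin{enumerate}[label=(\roman*),nosep]
\item $gx\in Z$ and $gx\ne\gamma_gx$. Given $g$, this has probability at most $3\cdot2^{-r}/\mu<\mu$, by Proposition~\ref{prop:rigid}.
\item $\gamma_g\notin E$ and $\gamma_gx\in Y$. Given $g$, this has probability at most $2\mu$.
\item $gx\in\{\gamma x:\gamma\in E\}$. Given $x$, this has probability at most $|E|/|B|$.
\end{enumerate}
Hence $\frac34|Y|/|B|<3\mu$, that is, $|B|>N/4$.
\end{proof}

A model class is \emph{acceptable}~\cite{VV10} only if, for every $s<|A|$, each member $A$ can be covered by $\mathrm{poly}(n)|A|/s$ members of size at most $s$.

\begin{corollary}\label{cor:accept}
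The cells of $\GL(n,2)$ do not form an acceptable class.
\end{corollary}

\begin{proof}
Take the largest odd $k\le n/12$. A cover of $Z$ by cells of size at most $N/4$ has at least $2^{k/6000-2}=2^{\Omega(n)}$ members.
\end{proof}

\section{Plateaus}\label{sec:plateau}

\subsection{Failure of the halving law}

\begin{theorem}[Plateau]\label{thm:plateau}
Let $k$ be odd and sufficiently large, with $12k\le n$.
\begin{enumerate}[label=(\alph*),nosep]
\item For every $t\ge0$, all but a $2^{-t}$ fraction of the strings $x\in Z$ satisfy
\[
3k-3\le\hGL_x(\alpha)\le3k\qquad\text{for }c\log n\le\alpha\le k/6000-t-3 .
\]
\item Let $P$ be an admissible shape of length $\kappa\le k/6000$ with $P(0)<3k$. There are $x\in Z$ and $d=C(P)+O(\log n)$ such that $|C(x)-\kappa|\le d$, both $h_x$ and $\hstr_{x,d}$ follow $P$ with shift $d$, and
\[
3k-3\le\hGL_x(\alpha)\le3k\qquad\text{for }c\log n\le\alpha\le\kappa-7\log n .
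\]
\end{enumerate}
\end{theorem}

\begin{proof}
The cell $Z$ gives both upper bounds. Call a cell \emph{small} if it has at most $N/4$ points. Every other cell has log-size at least $3k-3$.

(a) Fewer than $2^{k/6000-t-2}$ pairs $(p,B)$ have complexity at most $k/6000-t-3$. By Theorem~\ref{thm:small}, the small cells among them cover at most a $2^{-t}$ fraction of $Z$.

(b) Send the leaves $y$ of the tree of $P$ to independent uniform points $F(y)\in Z$. For $A\subseteq\F_2^n$, apply Lemma~\ref{lem:conc} with $\xi_z=|A\cap Z|/N$ at inner nodes and $\xi_y=1_A(F(y))$ at leaves. If $A$ is a singleton, \eqref{eq:incr} holds at the root with $b=2^{-P(0)}$, because $2^{P(0)}\le N$. If $A$ is a small cell, then $\xi_z\le2^l2^{2-\kappa}$ on every level $l$, by Theorem~\ref{thm:small}.

By a union bound, some $F$ has fibres of size at most $n^6$ and makes $F^{-1}(B)$ an $n^62^{2-\kappa}$-thin set for every small cell $B$. The first such $F$ is computable from $n$, $k$ and $P$. Enumerate the sets $F^{-1}(B)$ with $B$ small and $C(p,B)\le\kappa-7\log n$. Their thinness parameters sum to at most $8/n$, so Proposition~\ref{prop:select} gives $x$.
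\end{proof}

In (b) take $k$ maximal, $\kappa=\lfloor k/6000\rfloor$ and $P(i)=\kappa-i$. Then $x$ is stochastic and normal, and $C(x)=\Omega(n)$. Its function $\hGL_x$ stays at $n/4-O(1)$ until $\alpha=C(x)-O(\log n)$, and reaches zero within $O(\log n)$ further bits.

\subsection{An explicit gap}

The field $K$ can be constructed in deterministic polynomial time~\cite{Sho90}. Listing first $v$ and then the position on $\ell_v$ gives a polynomial-time bijection from $\{1,\dots,N\}$ to $Z$. Take the largest odd $k\le n/12$, put $s=3k-\lceil k/12000\rceil$, and let $S$ consist of the first $2^s$ points of $Z$. The uniform distribution on $S$ can be sampled in polynomial time.

\begin{corollary}[Explicit structure missed by symmetry]\label{cor:explicit}
All but a $2/n$ fraction of the strings $x\in S$ are stochastic and normal and have $\soph^{\GL}(x)\ge n/150000$.
\end{corollary}

\begin{proof}
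Every $x\in S$ has $C(x)\le s+O(\log n)$, and all but a $1/n$ fraction have $C(x)\ge s-\log n-1$. These are stochastic. They are also normal: fixing the first $i$ bits of the index of $x$ gives an $O(\log n)$-strong model of complexity $i+O(\log n)$ and size $2^{s-i}$, which is optimal by~\eqref{eq:band}.

A small cell contains at most a $2^{3-k/12000}$ fraction of $S$. So all but a $1/n$ fraction of $S$ avoids the small cells with $C(p,B)\le k/12000-\log n-4$, and this bound exceeds $n/150000$. A cell that is not small has log-size at least $3k-3>C(x)+c\log n$, so it is not a sufficient statistic.
\end{proof}

\subsection{What the plateau means for search}

It is suggested in~\cite[\S10.4]{B26} that a search through the subgroup lattice might stall because the structure function itself is flat. Theorem~\ref{thm:plateau} shows that this happens. For the strings of part~(b), the cheap cell $Z$ saves at least $3n/4$ bits over the trivial model. Yet no cell improves on its log-size by more than two bits until the budget is almost enough to write down $x$.

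We have not characterised the shapes that violate the halving law, and our explicit gap is a small fraction of $C(x)$. This leaves two problems.

\begin{question}
Which non-increasing curves in the band occur as $\hGL_x$? In particular, can $\hGL_x$ have slope $-1/2$ on an interval of length $\Omega(n)$?
\end{question}

\begin{question}
Can one sample in polynomial time stochastic strings with $C(x)=\Omega(n)$ and $\soph^{\GL}(x)\ge C(x)-o(n)$?
\end{question}

\end{document}
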